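# A characterization of the symmetries that Newton's method can ignore

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous symmetry makes critical points nonisolated and the Hessian singular, so it is usually removed or regularized before Newton's method is applied. We study when this is unnecessary. For a compact group of orthogonal transformations, we prove that Newton's method converges quadratically from every point near every nondegenerate critical orbit of every invariant $C^4$ functional if and only if the group is polar. Here the shortest step is taken whenever the Newton system has several solutions. For a nonpolar group and a generic invariant functional, the first step is long or undefined on a fraction at least $cr$ of a ball of radius $r$ centered on a principal critical orbit. If the orbit has no complex asymptotic direction, which covers all abelian groups, all but a fraction $O(r^\alpha)$ of the ball nevertheless converges R-quadratically. Finally, we prescribe an arbitrary connected analytic manifold of critical points. At almost every point of it, for a generic functional, the quadratically convergent starts have density one or zero, according to whether the manifold has an invertible shape operator.

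**Mathematics Subject Classification** 49M15 · 65H10 · 65F15 · 57S15

## 1 Introduction

Many variational problems have a continuous symmetry. An eigenvector can be rotated within its eigenspace, a wave function has an arbitrary phase, and the energy of a cluster of particles does not depend on its orientation. The critical points then come in orbits, and the classical convergence theorem for Newton's method does not apply.

Kim [1] met this situation when applying Newton's method to

$$F_A(x)=\tfrac12\langle x,Ax\rangle+\tfrac\gamma2\|x\|^2-\gamma\|x\|,\tag{1}$$

whose nonzero critical points are eigenvectors of the symmetric matrix $A$. The convergence theorem of [1], which assumes that the norms of the iterates converge, is indifferent to the multiplicity of the eigenvalue. In the experiments of [1] on the hard case of the trust-region subproblem, four steps suffice even when the minimizers form a sphere of dimension nine. We ask how far this phenomenon extends.

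The literature mostly obtains fast convergence to nonisolated solutions by changing the method. One may pass to a quotient [2], truncate the Hessian to a prescribed rank [3], or regularize or truncate the linear solve [4–6]. The pseudoinverse iteration of Ben-Israel [7] converges quadratically when the rank is locally constant [8], but this fails near a nondegenerate critical orbit of positive dimension. For the unmodified method, the theory of singular solutions [9, 10] gives linear convergence from starlike domains, under assumptions that exclude our setting. Rebjock and Boumal [4] exhibit a line of minimizers near which the Newton step is arbitrarily long.

We prove three results for $C^4$ functionals in exact arithmetic. In each, the Hessian is assumed nonsingular normal to the critical manifold.

Theorem 1 says that a compact group can be ignored, for all invariant functionals and all nearby starts, exactly when it is *polar*. This means that some linear subspace meets all orbits orthogonally. Polar representations were classified by Dadok [11], and both examples from [1] are of this type.

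For other groups, a generic invariant functional has bad starts arbitrarily near a principal critical orbit. Theorem 2 shows that these starts are rare if the complexified second fundamental form of the orbit has no nontrivial zero. This holds for every abelian group, and for rotations of point configurations that span $\mathbb R^3$. It fails for $O(k)$ acting on full-rank matrices with $k\ge4$, and we leave that case open.

Theorem 3 treats an arbitrary prescribed connected analytic manifold of critical points, without symmetry. At almost every point of it, and for generic functionals, quadratic convergence obeys a zero–one law decided by the curvature of the manifold.

Several ideas are borrowed. The positive half of Theorem 1 combines Kim's remark that the initial vector confines the iteration to a subspace with a standard property of sections [12]. The negative half uses the argument of Di Scala and Olmos [13] that variationally complete representations are polar. Controlling the volume distortion of iterates by composing with a generic linear map is an idea from complex dynamics [14].

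Section 2 contains the theorems and their proofs. Section 3 applies them to eigenvalue, trust-region and rotation-invariant problems, and Sect. 4 lists what remains open.

## 2 Analysis of Newton's method

Let $S\subset\mathbb R^n$ be an embedded real-analytic manifold of dimension $d$, let $p=n-d$, and let $F$ be of class $C^4$ near $x_*\in S$. Except in Theorem 1(a), we take $1\le d\le n-1$. We always assume that $S$ is a *nondegenerate critical manifold*: for $z\in S$ near $x_*$,

$$\nabla F(z)=0,\qquad \ker\nabla^2F(z)=T_zS.$$

Newton's method is

$$\nabla^2F(x_k)h_k=\nabla F(x_k),\qquad x_{k+1}=x_k-h_k.\tag{2}$$

If the system has several solutions we take the shortest. If it has none, the iteration is undefined.

Put $\rho(x)=\operatorname{dist}(x,S)$. Near $x_*$ this is comparable to $\|\nabla F(x)\|$. We call $x_0$ *fast* if (2) is defined for all $k$ and converges to some $x_\infty\in S$ with

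$$\|x_k-x_\infty\|\le\rho(x_0)^{0.9\cdot2^k},\qquad k\ge0.\tag{3}$$

Let $B_r$ be the ball of radius $r$ about $x_*$, and let $\theta(r)$ be the fraction of its volume occupied by points that are not fast. The positive constants $c,C$ may depend on $F$ and change from line to line. Statements about $r$ refer to sufficiently small $r$.

At $z\in S$ choose orthonormal coordinates $(u,t)\in\mathbb R^p\times\mathbb R^d$, normal and tangent to $S$, that depend analytically on $z$. Then $S$ is the graph $u=\frac12\mathrm{II}_z(t,t)+O(\|t\|^3)$, where $\mathrm{II}_z$ is the second fundamental form. The shape operator is the symmetric matrix $L_z(g)$ defined by $t^TL_z(g)t=g^T\mathrm{II}_z(t,t)$. Since $F$ is constant and $\nabla F$ vanishes on the graph,

$$\begin{aligned}F(z+(u,t))&=F(z)+\tfrac12u^TQ_zu+\chi_z(Q_zu,t)+O(\|(u,t)\|^4),\\ \chi_z(g,t)&=\beta_z(g)+t^Tq_z(g)-\tfrac12t^TL_z(g)t.\end{aligned}\tag{4}$$

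Here $Q_z$ is symmetric and invertible, $\beta_z$ is a cubic form, and $q_z:\mathbb R^p\to\mathbb R^d$ is homogeneous quadratic. These data are continuous in $z$, and we omit the subscript at $z=x_*$. We identify the cubic form $\chi$ with the triple $(\mathrm{II},q,\beta)$. *Generic* means outside a proper algebraic subset.

For $x$ near $x_*$ we write $x=z+(u,0)$, with $z$ the nearest point of $S$, and put $g=Q_zu$ and $\rho=\|u\|$.

**Lemma 1** *For $x\notin S$ near $x_*$,*

$$\det\nabla^2F(x)=\det Q_z\det(-L_z(g))+O(\rho^{d+1}).\tag{5}$$

*Every solution $h=(v,t)$ of $\nabla^2F(x)h=\nabla F(x)$ satisfies*

$$\rho\le C\|h\|,\qquad v=u+O(\rho\|h\|),\qquad L_z(g)t=q_z(g)+O(\rho^2\|h\|).\tag{6}$$

*Proof* By Taylor's theorem,

$$\nabla F(x)=\begin{bmatrix}g+O(\rho^2)\\ q_z(g)+O(\rho^3)\end{bmatrix},\qquad \nabla^2F(x)=\begin{bmatrix}Q_z+O(\rho)&O(\rho)\\ q_z'(g)Q_z+O(\rho^2)&-L_z(g)+O(\rho^2)\end{bmatrix}.$$

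A Schur complement gives (5). The first estimate in (6) holds because the Hessian is bounded, and the second follows from the first block row. The second block row gives the third estimate, since $q_z'(g)g=2q_z(g)$. □

### 2.1 Convergence from every initial point

Let $G\subset O(n)$ be a compact group with Lie algebra $\mathfrak g$. A *section* is a linear subspace $\Sigma$ that meets every orbit and satisfies $\mathfrak g\Sigma\perp\Sigma$. The group is *polar* if it has a section.

A point $x_*$ is *principal* if its stabilizer fixes the normal space $N=(\mathfrak gx_*)^\perp$ pointwise. Principal points form an open dense set. Every function on a small ball about such a point in $x_*+N$ extends to an invariant function of the same smoothness near the orbit [15]. In particular, every pair $(Q,\beta)$ occurs for some invariant functional.

When $S=Gx_*$, we transport the coordinates along $S$ by elements of $G$, so that the data in (4) do not depend on $z$.

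**Theorem 1** *Let $G\subset O(n)$ be compact.*

*(a) Suppose that $G$ is polar, $F$ is invariant and $S$ is a nondegenerate critical orbit. From every $x_0$ sufficiently near $S$, the iteration (2) is defined and converges to the point $z\in S$ nearest to $x_0$, with $\|x_{k+1}-z\|\le C\|x_k-z\|^2$. In particular, $\theta(r)=0$.*

*(b) Suppose that $G$ is not polar and $x_*$ is principal. For generic $Q$ the following holds for every invariant $F$ with nondegenerate critical orbit $Gx_*$ and normal Hessian $Q$. On a fraction at least $cr$ of $B_r$, the Newton system has no solution of length less than $c$. In particular, $\theta(r)\ge cr$.*

*Proof* (a) Let $\Sigma$ be a section. The map $G\times\Sigma\to\mathbb R^n$ is onto, so by Sard's theorem $\mathfrak gx+\Sigma=\mathbb R^n$ for some $x\in\Sigma$. This is a rank condition, so it holds on a dense subset of $\Sigma$. There we have $\Sigma=(\mathfrak gx)^\perp$. By continuity, the gradient of any invariant $C^1$ function at a point of $\Sigma$ lies in $\Sigma$.

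Images of sections under $G$ are sections, so we may assume $x_0\in\Sigma$. The invariant function $\rho^2/2$ has gradient $x_0-z$ at $x_0$. Hence $z\in\Sigma$.

For $x\in\Sigma$ near $z$, the symmetric matrix $\nabla^2F(x)$ preserves $\Sigma$, and therefore also $\Sigma^\perp$. Since $\Sigma\perp T_zS$, its restriction to $\Sigma$ is invertible at $z$, with inverse of norm at most $\|Q^{-1}\|$. Near $z$, the shortest solution of the Newton system thus lies in $\Sigma$ and is the Newton correction for $F|_\Sigma$. The classical theorem applies to $F|_\Sigma$, with constants independent of $\Sigma$ and $z$.

(b) Let $T=\mathfrak gx_*$. For $\xi\in\mathfrak g$ and $g\in N$, the vector $-L(g)\xi x_*$ is the tangential part of $\xi g$. Also $x_*\in N$ and $L(x_*)=-I$. The second-order terms of the identity $\langle\nabla F(x),\xi x\rangle=0$ at $x=x_*+Q^{-1}g$ give

$$\langle q(g),\xi x_*\rangle=\langle\xi g,Q^{-1}g\rangle.\tag{7}$$

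The space $N$ meets every orbit, because it contains any point of that orbit nearest to $x_*$. It is not a section, so $\mathfrak gg\not\subset T$ for some $g\in N$.

Following [13], choose $\xi_1,\dots,\xi_d\in\mathfrak g$ such that the $\xi_ix_*$ form an eigenbasis of $L(g)$, with eigenvalues $s_i$. The $\xi_i$ span $\mathfrak g$ modulo the Lie algebra of the stabilizer, which annihilates $N$. Hence $\xi_ig\notin T$ for some $i$. Put $\xi=\xi_i$ and $g_0=g+s_ix_*$. Then $L(g_0)\xi x_*=0$, and $\xi g_0$ is a nonzero vector of $N$. Our generic condition is

$$\langle\xi g_0,Q^{-1}g_0\rangle\ne0.$$

By (7), it implies that $q(g_0)$ is not orthogonal to $\ker L(g_0)$.

By continuity of spectral projections, there is $c_1>0$ such that, for every $g$ near $g_0$, the matrix $L(g)$ has a unit eigenvector $\tau$ with $|\tau^Tq(g_0)|\ge2c_1$, whose eigenvalue $s(g)$ tends to zero as $g\to g_0$. If $|s-s(g)|\le r$, then $g'=g+sx_*$ satisfies

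$$\|L(g')\tau\|\le r,\qquad|\tau^Tq(g')|\ge c_1.$$

Integrate along lines parallel to $x_*$. In a fixed ball of $N$, the points $g'$ admitting such a unit vector $\tau$ then have volume at least $cr$.

Take $x=x_*+\kappa rQ^{-1}g'$, with $\kappa>0$ fixed so that $\|x-x_*\|\le r/2$. Multiplying the last relation in (6) by $\tau^T$ gives $c_1\kappa^2r^2\le Cr^2\|h\|$. Hence $\|h\|\ge c$. Transport these points by $G$ to the normal spaces at all $z\in S\cap B_{r/2}$. This gives a subset of $B_r$ of volume at least $cr^d\cdot r^p\cdot r$ with the same property. □

The proof also gives a test for polarity. Gradients of invariant functions at a principal point fill $N$, so a section through that point must equal $N$. Thus $G$ is polar exactly when $\mathfrak gN\perp N$.

### 2.2 Convergence from most initial points

This subsection uses no symmetry. To leading order, a Newton step changes the gradient by the rational map

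$$g\longmapsto Q\nabla_g\chi(g,t),\qquad\text{where }L(g)t=q(g).$$

The step is long near a pole of this map. Near a critical point the map contracts volume, so a later step may carry many starts close to a pole. We show that both effects are harmless if no orbit can encounter them too often.

We extend all forms to complex arguments without conjugation. Let $\mathcal A$ be an irreducible complex algebraic set containing $\mathrm{II}_z$ for all $z\in S$ near $x_*$. Let $\mathcal Y$ be the set of complex cubics $\chi=(\mathrm{II},q,\beta)$ with $\mathrm{II}\in\mathcal A$ and $q,\beta$ arbitrary. Define

$$\mathcal X^\circ\subset\mathcal Y\times\mathbb P^{p-1}\times\mathbb P^{n-1}\times\mathbb P^{p-1}$$

to be the set of points $(\chi,[g],[e],[w])$ such that

$$e=(g,t),\qquad L(g)t=q(g),\qquad w=\nabla_g\chi(e),\qquad\chi(e)\det\nabla^2\chi(e)\ne0.\tag{8}$$

The second condition says that $\nabla_t\chi(e)=0$. By Euler's identity, $g^Tw=3\chi(e)\ne0$ on $\mathcal X^\circ$.

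Let $\mathcal X$ be the closure of $\mathcal X^\circ$; the Zariski and Euclidean closures agree. The boundary $\mathcal X'=\mathcal X\setminus\mathcal X^\circ$ is the closed subset on which $\chi(e)\det\nabla^2\chi(e)=0$. For fixed $e$ with $g\ne0$, the equation $L(g)t=q(g)$ imposes $d$ independent conditions on $q$. Therefore

$$\dim\mathcal X\le\dim\mathcal Y+p-1,\qquad\dim\mathcal X'\le\dim\mathcal Y+p-2.\tag{9}$$

We write $\mathcal X_\chi$ and $\mathcal X'_\chi$ for the fibers over $\chi$. A *chain* for $(Q,\chi)$ is a finite sequence $([g_j],[e_j],[w_j])$ in $\mathcal X_\chi$ with $[g_{j+1}]=[Qw_j]$.

We also need

$$\hat e(g)=\big(\det L(g)\,g,\ \operatorname{adj}L(g)\,q(g)\big),\qquad P_\chi(g)=\det L(g)\,\det\nabla^2\chi(\hat e(g)).$$

The polynomial $P_\chi$ is homogeneous of degree $\nu=d+n(d+1)$. It is nonzero exactly when, for some $g$, both $L(g)$ and $\nabla^2\chi(g,L(g)^{-1}q(g))$ are invertible.

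Put $M=(6n+2)\nu$, and fix an integer $m$ with $(1+M)^{p/m}\le4/3$. A pair $(Q,\chi)$, with $Q$ symmetric and invertible, is called *regular* if $P_\chi\not\equiv0$ and every chain of length $m$ has fewer than $p$ terms in $\mathcal X'_\chi$. Projections along projective spaces are closed maps, so the regular pairs form a Zariski-open set.

**Proposition 1** *If the pair $(Q,\chi)$ at $x_*$ is regular, then $\theta(r)\le Cr^\alpha$, where $\alpha>0$ depends only on $n$ and $d$.*

We assume regularity for the rest of this subsection and prepare three lemmas. If $\nabla^2F(x)$ is invertible, let $h$ be the Newton correction and put

$$\mathcal N(x)=x-h,\qquad\sigma(x)=\frac{\sigma_{\min}(\nabla^3F(x)[h])}{\|h\|},\qquad\delta(x)=\min\Big\{1,\frac{\rho(x)}{\|h\|},\sigma(x)\Big\}.$$

Otherwise put $\delta(x)=0$. We use the measure $d\mu=\rho^{-p}dx$ and the shells $S_i=\{2^{-i-1}<\rho\le2^{-i}\}$.

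By the Remez inequality [16], a polynomial of degree at most $\nu$ is at most $\epsilon$ times its maximum modulus on a ball only on a fraction $C\epsilon^{1/\nu}$ of that ball. Let $P_z$ be a continuous family of homogeneous polynomials of degree $\nu$ with $P_{x_*}\not\equiv0$. Rescaling in each normal space and integrating over $z$ gives

$$\mu\{x\in B_r\cap S_i:|P_z(g/\rho)|\le\epsilon\}\le Cr^d\epsilon^{1/\nu}.\tag{10}$$

**Lemma 2** *For all $i$ and $\epsilon>0$,*

$$\mu\{x\in B_r\cap S_i:\delta(x)\le\epsilon,\ \rho(x)\le\epsilon\}\le Cr^d\epsilon^{1/\nu}.$$

*Proof* Put $\omega=g/\rho$ and $D=\det L_z(\omega)$. By (10), it suffices to show that $|P_{\chi_z}(\omega)|\le C(\delta+\rho)$.

We always have $|P_{\chi_z}(\omega)|\le C|D|\le C$. So we may assume $|D|\ge C_1\rho$, with $C_1$ large. The Hessian is then invertible by (5). With $e=(Q_zv,t)$, the relations (6) give

$$De=\rho\,\hat e_z(\omega)+O(\rho\|h\|).$$

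For large $C_1$ this implies $|D|\|h\|\le C\rho$. Hence $|P_{\chi_z}(\omega)|\le C\rho/\|h\|$.

It also shows that $\hat e_z(\omega)$ differs by $O(\|h\|)$ from a bounded multiple of $e/\|h\|$. The matrix $\nabla^2\chi_z(e)$ is congruent, through $\operatorname{diag}(Q_z,I)$, to

$$\nabla^3F(z)[h]=\nabla^3F(x)[h]+O(\rho\|h\|).$$

Thus $|\det\nabla^2\chi_z(\hat e_z(\omega))|\le C(\sigma+\rho+\|h\|)$. Multiplying by $|D|$ gives $|P_{\chi_z}(\omega)|\le C(\sigma+\rho)$. □

Let $U$ be a small ball about $x_*$. We call $x\in U$ *admissible* if $0<\rho\le\delta^4$. Such a point satisfies $\|h\|\le\rho/\delta\le\delta\rho^{1/2}$. Taylor's theorem gives

$$\nabla F(\mathcal N(x))=\tfrac12\nabla^3F(x)[h]h+O(\|h\|^3).\tag{11}$$

Hence, for small $U$,

$$c\,\delta\|h\|^2\le\rho(\mathcal N(x))\le C\|h\|^2.\tag{12}$$

**Lemma 3** *If $U$ is small and the integer $b$ is large, then fewer than $p$ of any $m$ consecutive admissible Newton iterates satisfy $\delta<2^{-b}$.*

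*Proof* Otherwise there is a sequence of admissible orbit segments $(x_1,\dots,x_m)$ tending to $x_*$, along which $\delta(x_j)\to0$ for $p$ fixed indices $j$.

Consider one of these points $x$, with correction $h=(v,t)$. Define

$$\tilde q(y)=q_z(y)+\frac{(g^Ty)^2}{\|g\|^4}\big(L_z(g)t-q_z(g)\big),\qquad\tilde\chi=(\mathrm{II}_z,\tilde q,\beta_z)\in\mathcal Y.$$

Then $L_z(g)t=\tilde q(g)$. By (6), $\tilde\chi=\chi_z+O(\|h\|)$ and $e:=(g,t)=(Q_zv,t)+O(\|h\|^2)$. Since $\|h\|/\delta\to0$, the matrix $\nabla^2\tilde\chi(e)$ is eventually invertible. An arbitrarily small change of the coefficient $\beta$ in $\tilde\chi$ also ensures $\tilde\chi(e)\ne0$. With $w=\nabla_g\tilde\chi(e)$, we obtain a point $(\tilde\chi,[g],[e],[w])$ of $\mathcal X^\circ$.

By (11), in the coordinates at $z$,

$$\nabla F(\mathcal N(x))=(Q_zw,0)+O(\|h\|^3),$$

and the relative error tends to zero by (12). Similarly, $\nabla F(x)=(g,0)+O(\rho^2)$. All coordinate frames converge to the frame at $x_*$. Along a subsequence, the $m$ points of $\mathcal X^\circ$ therefore converge to a chain for $(Q,\chi)$.

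Suppose that $\delta(x_j)\to0$. Along a further subsequence, either $\rho/\|h\|\to0$ or $\sigma\to0$ at $x_j$. In the first case the limit $e_j$ has the form $(0,t)$, so $\chi(e_j)=0$. In the second, $\det\nabla^2\chi(e_j)=0$. The chain thus has $p$ terms in $\mathcal X'_\chi$, contrary to regularity. □

Let $\ell(x)$ be the least integer $\ell\ge b$ with $\delta(x)\ge2^{-\ell}$, and put $\ell(x)=\infty$ if $\delta(x)=0$. By enlarging $b$, we can absorb any fixed constant into a factor $2^{\ell(x)}$.

**Lemma 4** *If $b$ is large, every admissible $x$ with $\ell(x)=\ell$ satisfies*

$$2^{-3\ell}\rho(x)^2\le\rho(\mathcal N(x))\le2^{3\ell}\rho(x)^2.\tag{13}$$

*Moreover, for every Borel set $E$,*

$$\mu\{x\text{ admissible}:\ell(x)=\ell,\ \mathcal N(x)\in E\}\le2^{6n\ell}\mu(E).\tag{14}$$

*Proof* Estimate (13) follows from (12) and $c\rho\le\|h\|\le2^\ell\rho$.

Differentiating the Newton equation gives $\mathcal N'(x)=\nabla^2F(x)^{-1}\nabla^3F(x)[h]$. By (5),

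$$|\det\mathcal N'(x)|\ge c\,(2^{-\ell}\|h\|)^n\rho^{-d}\ge c\,2^{-n\ell}\rho^p.$$

Since $\rho(\mathcal N(x))\le C4^\ell\rho^2$, the Jacobian of $\mathcal N$ with respect to $\mu$ is at least $c\,2^{-3n\ell}$.

Next we count the admissible preimages $x=y+h$ of a point $y$ that have $\ell(x)=\ell$. Their corrections are zeros of

$$\psi(h)=\nabla^2F(y+h)h-\nabla F(y+h).$$

The derivative $\psi'(h)=\nabla^3F(y+h)[h]$ is Lipschitz in $h$. At these zeros its smallest singular value is at least $2^{-\ell}\|h\|$. By (12), they are therefore at least $c\,2^{-\ell}\rho(y)^{1/2}$ apart, and they lie in a ball of radius $C2^\ell\rho(y)^{1/2}$. So there are at most $C2^{2n\ell}$ of them. The area formula bounds the left side of (14) by $C2^{5n\ell}\mu(E)$. □

*Proof of Proposition 1* Put $C_0=M(1+M)^m\sup_{k\ge0}(k+1)(8/9)^k$. Fix a shell $S_i$ that meets $B_r$, so that $2^{-i}<2r$. Put

$$K=\lfloor i/(100C_0)\rfloor,\qquad r'=r+2^{K+1-i}.$$

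For small $r$ we have $K\ge b$, $B_{r'}\subset U$ and $r'\le2^{K+3}r$. For $x_0\in B_r\cap S_i$ write

$$\ell_k=\ell(x_k),\qquad R_k=-\log_2\rho(x_k),\qquad s_k=K+\sum_{j<k}\ell_j.$$

We say that the orbit passes test $0$ if $\ell_0\le K$, and test $k\ge1$ if $\ell_k\le Ms_k$.

*Orbits that pass the tests.* Suppose that the tests with index less than $k$ are passed. We claim that $x_0,\dots,x_{k-1}$ are admissible and that

$$x_k\in B_{r'},\qquad Ms_k\le\frac i{100}\Big(\frac32\Big)^k,\qquad|2^{-k}R_k-R_0|\le0.06\,i.\tag{15}$$

This is clear for $k=0$. Assume it up to index $k$, and suppose that test $k$ is passed. Since $R_0\ge i$, we have $\ell_k\le Ms_k\le R_k/90$. So $x_k$ is admissible. By (13),

$$|2^{-k-1}R_{k+1}-R_0|\le\sum_{j\le k}3\ell_j2^{-j-1}\le0.06\,i.$$

Also $\|h_0\|\le2^{K-i}$, and for $j\le k$,

$$\|h_j\|\le2^{\ell_j-R_j}\le\rho(x_0)^{0.93\cdot2^j}.\tag{16}$$

The corrections with $j\ge1$ have total length at most $2^{-i}$. Hence $x_{k+1}\in B_{r'}$.

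By Lemma 3, at most $p(k+1)/m+m$ of the numbers $\ell_0,\dots,\ell_k$ exceed $b$. At those indices $s_{j+1}\le(1+M)s_j$, and at the others $s_{j+1}=s_j+b$. Therefore

$$Ms_{k+1}\le M\big(K+(k+1)b\big)(1+M)^m(4/3)^{k+1}\le C_0K(3/2)^{k+1}.$$

This proves the claim. If all tests are passed, summing (16) gives (3), and $x_0$ is fast.

*Orbits that fail a test.* By Lemma 2, the starts that fail test $0$ have $\mu$-measure at most $Cr^d2^{-K/\nu}$.

Consider the starts that first fail test $k\ge1$ and have prescribed values $\ell_0,\dots,\ell_{k-1}$, with sum $\Lambda$. By (15) and the failure of the test, both $\delta(x_k)$ and $\rho(x_k)$ are at most $2^{-M(K+\Lambda)}$. Moreover, $x_k$ lies in $B_{r'}$ and in a shell of index at most $2^{k+1}i$. Lemma 2 and $k$ applications of (14) bound the $\mu$-measure of these starts by

$$2^{6n\Lambda}\cdot C2^ki\,(r')^d\,2^{-(6n+2)(K+\Lambda)}\le C\,i\,r^d\,2^{-K}\,2^k4^{-\Lambda}.$$

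The sum of $4^{-\Lambda}$ over all $k$-tuples of positive integers is $3^{-k}$. We may therefore sum over the tuples and over $k$.

With $\alpha=1/(100C_0\nu)$, the points of $B_r\cap S_i$ that are not fast have $\mu$-measure at most $Cr^d2^{-\alpha i}$. Their volume is at most $Cr^d2^{-(p+\alpha)i}$. Summing over the shells with $2^{-i}<2r$ gives $Cr^{n+\alpha}$. □

Every Hessian along the fast orbits found here is invertible. The convention about shortest solutions therefore plays no part in Proposition 1.

### 2.3 Existence of regular pairs

The data of an invariant functional are special: $\mathrm{II}$ is fixed by the group, and $q$ is tied to $Q$ by (7). We need regular pairs inside such restricted families. Call $\chi\in\mathcal Y$ *tame* if

$$\dim\mathcal X_\chi\le p-1,\qquad\dim\mathcal X'_\chi\le p-2.$$

**Lemma 5** *If $\chi$ is tame and $P_\chi\not\equiv0$, then $(Q,\chi)$ is regular for some complex symmetric $Q$.*

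*Proof* If $p=1$, then $\mathcal X'_\chi$ is empty and there is nothing to prove. Let $p\ge2$, and let $Z,Z'$ be the projections of $\mathcal X_\chi,\mathcal X'_\chi$ to the pairs $([g],[w])$.

The group $GL_p(\mathbb C)$ acts on such pairs by $R\cdot([g],[w])=([Rg],[R^{-T}w])$. It has two orbits: the set $O_0=\{g^Tw=0\}$ of dimension $2p-3$, and its complement $O_1$ of dimension $2p-2$. By (8), $Z\cap O_0\subset Z'$.

For $1\le a,a'\le p$, define

$$\Pi_{a,a'}=\{([g],[w]):g_i=0\text{ for }i<a,\ \ w_i=0\text{ for }i>a'\}.$$

This set has dimension $p-1+a'-a$. In a homogeneous variety, a generic translate of one subvariety misses another if their dimensions add up to less than the dimension of the ambient variety [17]. We use this as follows.

- If $a'<a$, then $\Pi_{a,a'}$ lies in $O_0$ and has dimension at most $p-2$. So does $Z\cap O_0$.
- The set $\Pi_{a,a}$ meets $O_1$ in dimension $p-1$ and $O_0$ in dimension at most $p-2$, while $\dim Z'\le p-2$.

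Hence there is $R$ such that

$$R\cdot\Pi_{a,a'}\cap Z=\emptyset\quad(a'<a),\qquad R\cdot\Pi_{a,a}\cap Z'=\emptyset\quad(1\le a\le p).\tag{17}$$

Put $Q_\epsilon=R\operatorname{diag}(\epsilon^{-1},\dots,\epsilon^{-p})R^T$. Suppose that no $(Q_\epsilon,\chi)$ is regular. Letting $\epsilon\to0$ along a subsequence, the offending chains yield limit pairs $([g_j],[w_j])\in Z$, $j=1,\dots,m$, of which at least $p$ lie in $Z'$.

Let $a_j$ be the last index at which $R^Tw_j$ is nonzero, and put $a_0=1$. Before passing to the limit, $R^{-1}g_{j+1}$ is proportional to $\operatorname{diag}(\epsilon^{-i})R^Tw_j$. Its entries with index less than $a_j$ therefore vanish in the limit. So the $j$th pair lies in $R\cdot\Pi_{a_{j-1},a_j}$.

By (17), $a_j\ge a_{j-1}$, with strict inequality whenever the $j$th pair lies in $Z'$. A nondecreasing sequence in $\{1,\dots,p\}$ cannot increase $p$ times, which is a contradiction. □

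Below we use the following fact. For fixed $g\ne0$, each of $\beta(g)$, $\nabla\beta(g)$ and $\nabla^2\beta(g)$ can separately be prescribed arbitrarily by the choice of the cubic $\beta$. This is evident when $g$ is a coordinate vector.

#### 2.3.1 Invariant functionals

**Theorem 2** *Let $G\subset O(n)$ be compact, and let $x_*$ be a principal point whose orbit has positive dimension and satisfies*

$$\mathrm{II}(t,t)\ne0\qquad\text{for all }t\in\mathbb C^d\setminus\{0\}.\tag{18}$$

*For generic $(Q,\beta)$, every invariant $F$ with nondegenerate critical orbit $Gx_*$ and these Taylor coefficients satisfies $\theta(r)\le Cr^\alpha$. Condition (18) holds whenever $\mathfrak g$ is abelian.*

*Proof* Take $\mathcal A=\{\mathrm{II}\}$. We first show that $\chi=(\mathrm{II},0,\beta)$ is tame for generic $\beta$.

Partition $\mathbb C^p\setminus\{0\}$ into finitely many smooth irreducible locally closed sets $\Gamma$ on which $L$ has constant rank. Each set

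$$Y_\Gamma=\{(g,t):g\in\Gamma,\ L(g)t=0\}$$

is a vector bundle over $\Gamma$, and so is irreducible.

Fix $g\in\Gamma$. Differentiating $L(g)t=0$ along $Y_\Gamma$ and multiplying by $t'\in\ker L(g)$ shows that $\mathrm{II}(t,t')$ annihilates $T_g\Gamma$ for all $t,t'\in\ker L(g)$. By (18), the homogeneous map $t\mapsto\mathrm{II}(t,t)$ on $\ker L(g)$ has finite fibers. Its derivative is therefore injective at some $t\in\ker L(g)$. Consequently

$$\dim\ker L(g)\le p-\dim\Gamma,\qquad\text{that is,}\qquad\dim Y_\Gamma\le p.$$

At this point $(g,t)$, write $J=\mathrm{II}(t,\cdot)$. Then

$$\chi(g,t)=\beta(g),\qquad\nabla^2\chi(g,t)=\begin{bmatrix}\nabla^2\beta(g)&-J\\-J^T&-L(g)\end{bmatrix}.$$

Eliminate a complement of $\ker L(g)$ by congruence. What remains is

$$\begin{bmatrix}H&-J_0\\-J_0^T&0\end{bmatrix},$$

where $J_0=J|_{\ker L(g)}$ is injective and $H$ ranges over all symmetric matrices as $\beta$ varies. This matrix is invertible when $H$ is nondegenerate on $\ker J_0^T$. Thus, for generic $\beta$, the function $\chi\det\nabla^2\chi$ does not vanish identically on any $Y_\Gamma$. Taking $g=x_*$ and $t=0$ also gives $P_\chi\not\equiv0$.

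Passing to the limit in (8), every point $([g],[e],[w])$ of $\mathcal X_\chi$ satisfies, for some $\eta$ and $t$,

$$e=(\eta g,t),\qquad L(g)t=0,\qquad\eta^2\nabla\beta(g)-\tfrac12\mathrm{II}(t,t)\in\mathbb Cw.\tag{19}$$

The union of the sets $Y_\Gamma$ is invariant under separate scalings of $g$ and $t$. So the pairs $([g],[e])$ allowed by the first two conditions have dimension at most $p-1$ when $\eta\ne0$, and at most $p-2$ when $\eta=0$. By the preceding paragraph, those with $\eta\ne0$ and $\chi(e)\det\nabla^2\chi(e)=0$ also have dimension at most $p-2$.

The last vector in (19) is nonzero when $\eta=0$, by (18). When $\eta\ne0$, its vanishing imposes $p$ independent conditions on $\beta$ at each point of a set of dimension at most $p-1$. For generic $\beta$ it therefore never vanishes. Then $[w]$ is determined by $([g],[e])$, and $\chi$ is tame.

By Lemma 5, some pair $(Q,(\mathrm{II},0,\beta))$ is regular. Let $q_Q$ be the quadratic map determined by (7). Since regularity is an open condition, $(Q,(\mathrm{II},q_Q/s,\beta))$ is regular for large $s$.

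The substitution $\chi(g,t)\mapsto s^2\chi(g,t/s)$ maps $\mathcal Y$ onto itself. It sends $(\mathrm{II},q,\beta)$ to $(\mathrm{II},sq,s^2\beta)$. Together with $t\mapsto st$, it preserves $\mathcal X^\circ$ and leaves $[g]$ and $[w]$ unchanged, so it preserves regularity. Hence $(Q,(\mathrm{II},q_Q,s^2\beta))$ is regular.

Since $q_Q$ is rational in $Q$, the pairs $(Q,\beta)$ for which $(Q,(\mathrm{II},q_Q,\beta))$ is regular form a nonempty Zariski-open set. Generic real pairs belong to it, and Proposition 1 applies.

Finally, let $\mathfrak g$ be abelian. Then $\mathbb R^n$ splits orthogonally into a fixed subspace and planes, and $\xi\in\mathfrak g$ rotates the $j$th plane at a speed $a_j(\xi)$ that is linear in $\xi$. Let $y_j$ be the component of $x_*$ in that plane. The $y_j$ are normal to the orbit, and

$$\mathrm{II}(\xi x_*,\xi x_*)=-\sum_ja_j(\xi)^2y_j.$$

For complex $\xi$ this vanishes only if $a_j(\xi)=0$ whenever $y_j\ne0$, that is, only if $\xi x_*=0$. □

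For a nonpolar group satisfying (18), Theorems 1 and 2 together give $cr\le\theta(r)\le Cr^\alpha$ for generic $(Q,\beta)$.

#### 2.3.2 An arbitrary manifold of solutions

We now prescribe $S$ and drop the symmetry. Every real triple $(Q,q,\beta)$ with $Q$ symmetric and invertible then occurs. Indeed, if $S$ is locally the graph $u=f(t)$, take

$$F=\tfrac12g^TQ^{-1}g+\beta(g)+t^Tq(g),\qquad g=Q(u-f(t)).$$

Call $S$ *curved* if $L_z(g)$ is invertible for at least one point $z$ and one normal vector $g$. Every compact $S$ is curved, because the radial shape operator is definite at a point farthest from the origin.

**Theorem 3** *Let $S$ be connected and analytic, with $1\le d\le n-1$. For almost every $x_*\in S$ and generic $(Q,q,\beta)$, every $F$ with nondegenerate critical manifold $S$ and these Taylor coefficients at $x_*$ satisfies*

$$\theta(r)\le Cr^\alpha\quad\text{if }S\text{ is curved},\qquad\theta(r)\ge1-Cr^\alpha\quad\text{otherwise}.$$

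*Proof* Let $k$ be the largest rank of $L_z(g)$ over all $z$ and $g$. By analyticity, at almost every $z$ some $g$ attains this rank. It suffices to work in a connected chart with an analytic frame.

Suppose that $k=d$. Let $\mathcal A$ be the Zariski closure of the forms $\mathrm{II}_z$ in the chart. It is irreducible, because the analytic functions on a connected chart have no zero divisors. So $\mathcal Y$ is irreducible. By (9) and the theorem on dimensions of fibers, a generic $\chi\in\mathcal Y$ is tame.

A generic $\chi$ also has $P_\chi\not\equiv0$. To see this, take $L(g)$ invertible and choose $\nabla^2\beta(g)$ so that the Schur complement in $\nabla^2\chi$ is invertible.

Lemma 5 now gives a regular pair $(Q,(\mathrm{II},q,\beta))$. With $Q,q,\beta$ fixed, the elements of $\mathcal A$ for which regularity fails form a proper algebraic subset. By analyticity and the definition of $\mathcal A$, the form $\mathrm{II}_z$ avoids this subset for almost every $z$. At any such point, the regular triples form a nonempty Zariski-open set, and Proposition 1 applies.

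Suppose instead that $k<d$. Take $x_*$ and $g_0$ with $\operatorname{rank}L(g_0)=k$. Our generic condition is $q(g_0)\notin\operatorname{range}L(g_0)$. Then the matrix $[L_z(g)\ \ q_z(g)]$ has a minor $D_z(g)$ of order $k+1$, involving the last column, with $D_{x_*}\not\equiv0$. This minor is homogeneous of degree $k+2$.

The corresponding minor of $[L_z(g)\ \ L_z(g)t]$ vanishes for all $z,g,t$. By (6) and linearity in the last column, every solution of the Newton system satisfies

$$|D_z(g/\rho)|\le C\|h\|.$$

A fast point of $B_r$ has $\|h\|\le2r^{0.9}$. Apply (10) with degree $k+2$ and sum over the shells. The fast points fill a fraction at most $Cr^{0.9/(k+2)}\le Cr^\alpha$ of $B_r$. □

## 3 Applications

### 3.1 Eigenvalue problems

Let $E$ be an eigenspace of $A$ with eigenvalue $\lambda$, where $\gamma(\gamma+\lambda)>0$. The functional (1) is invariant under $O(E)$, acting trivially on $E^\perp$. This group is polar, with section $\mathbb Ry\oplus E^\perp$ for any unit vector $y\in E$.

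The corresponding critical points form the sphere of radius $\gamma/(\gamma+\lambda)$ in $E$. At the point with direction $y$, the Hessian is $A-\lambda I+(\gamma+\lambda)yy^T$. Its kernel is the tangent space $E\cap y^\perp$. Theorem 1(a) therefore gives Q-quadratic convergence from every nearby start, for any multiplicity, and with no assumption on the norms of the iterates.

A nonlinear eigenvalue problem on $\mathbb C^l$ typically retains only the phase symmetry $x\mapsto e^{i\varphi}x$. For $l\ge2$ this group is not polar, because the normal space at the first coordinate vector $e_1$ contains both $e_2$ and $ie_2$. Every nonzero point is principal, and the group is abelian. Hence $cr\le\theta(r)\le Cr^\alpha$ for generic $(Q,\beta)$. Without a phase condition, Newton's method then converges quadratically from most nearby starts, but its first step is long or undefined at some starts arbitrarily close to the solution.

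### 3.2 The hard case of the trust-region subproblem

Choose coordinates in which the constraint is $\|x\|\le\Delta$. The functional proposed in [1, Sect. 3.2] is then, up to a constant,

$$F(x)=\tfrac12x^THx+f^Tx+\tfrac\gamma2(\|x\|-\Delta)^2,\qquad\gamma>0,$$

where $H=A+\lambda_*I$ is positive semidefinite and $\lambda_*$ is the optimal multiplier. In the hard case, $E=\ker H$ is nontrivial and orthogonal to $f$. So $F$ is invariant under $O(E)$.

If $\Delta>\|H^\dagger f\|$, the minimizers form one orbit, and each has a nonzero component in $E$. The Hessian at a minimizer $x_*$ is $H+\gamma x_*x_*^T/\Delta^2$. Its kernel $E\cap x_*^\perp$ is the tangent space of the orbit. Theorem 1(a) gives local Q-quadratic convergence whatever the dimension of $E$, in agreement with the experiments in [1].

### 3.3 Rotations

Let $O(k)$ act by left multiplication on $k\times l$ matrices, where $l\ge k\ge2$. This is the symmetry of a configuration of $l$ points in $\mathbb R^k$, and also of block eigenvalue functionals. Matrices $X$ of rank $k$ are principal. The group is not polar: at $X=[I\ \ 0]$, the condition $\mathfrak gN\perp N$ would force every skew matrix to commute with every symmetric one.

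For a complex skew matrix $\Omega$, the equation $\mathrm{II}(\Omega X,\Omega X)=0$ means that $\Omega^2X=\Omega'X$ with $\Omega'$ skew. Since $\Omega^2$ is symmetric and $X$ has full rank, this is equivalent to $\Omega^2=0$.

If $k=3$ and $\Omega$ is the cross product with $a$, then $\Omega^2=aa^T-(a^Ta)I$, which vanishes only for $a=0$. So Theorem 2 applies for $k=3$, as it does in the abelian case $k=2$. For $k\ge4$ there are nonzero complex skew matrices with square zero, and (18) fails.

## 4 Conclusion

We showed that the polar groups are exactly the compact linear symmetries under which Newton's method keeps its classical local convergence theorem for all invariant functionals. This accounts for the insensitivity to multiplicity found in [1]. At principal orbits of other groups, under (18), a generic invariant functional loses only a vanishing fraction of the nearby starts. For a prescribed analytic manifold of solutions, curvature decides between density one and density zero for generic functionals.

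Two questions remain open. We do not know whether Theorem 2 holds without (18). Theorem 3 covers such orbits, but its generic functionals need not be invariant. Also, our exponent $\alpha$ is very small, whereas Theorem 1(b) shows only that it cannot exceed one for nonpolar groups.
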